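# Critical probabilities as singularities of the Riemannian mean in Kalman filtering with intermittent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kalman filtering with Bernoulli observations, the moments of the error diverge below critical arrival probabilities. Censi showed that the Riemannian mean of the covariance, in the Fisher metric, exists at every positive arrival probability. This paper asks how smoothly that mean depends on the system. Assume that the system is controllable and observable, with nonsingular dynamics, and count among its parameters the inverse noise level $\varepsilon$ of a lost packet ($\varepsilon=0$ in the usual model). Then, in every dimension, the mean is $k$ times differentiable at a system with $\varepsilon=0$ if and only if the error has a finite $k$-th moment. The transition can also occur with $\varepsilon$ fixed at zero. Consider a single-output system with a simple pair of eigenvalues $ae^{\pm i\theta}$, $a>1$, and all others inside the unit circle. As a function of $\theta$, the mean is $C^k$ off a finite set if the arrival probability exceeds $1-a^{-k}$. Otherwise, it fails to be $k$ times differentiable at every rational multiple of $\pi$.

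## I. Introduction

When measurements travel over a lossy network, the covariance of the Kalman filter becomes random. Sinopoli *et al.* [1] showed that its expected value is finite only above a critical arrival probability. This threshold was computed for non-degenerate and for second-order systems by Mo and Sinopoli [2], and in general by Park and Sahai [3]. A stationary distribution exists on both sides of it [4], [5].

Censi [6], [7] questioned the meaning of the threshold. For a scalar system with pole $a>1$ and arrival probability $\gamma$, the mean square error is finite when $\gamma>1-a^{-2}$, but the mean absolute error is already finite when $\gamma>1-a^{-1}$. Moreover, the Riemannian mean $M$ of the covariance in the Fisher metric exists for every $\gamma>0$. He proposed $M$ as a performance measure, and concluded that nothing qualitative happens at these thresholds.

A performance measure serves to compare designs, so one should know how it responds when the system changes. This note shows that $M$ does detect the thresholds: they are where it loses derivatives. Under the assumptions of [6], the two thresholds above become those for the existence of a second and of a first derivative, and every higher moment plays the same role. The general statement includes one extra parameter, the inverse noise level of a lost packet. For single-output systems with one unstable oscillation and otherwise stable modes, no extra parameter is needed, and below the threshold the singularities are dense.

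The closest earlier results come from statistical mechanics. Derrida and Hilhorst [8] predicted that the Lyapunov exponent of certain random $2\times2$ matrices has a power-law singularity in a small parameter, of an order fixed by a moment condition. Genovese *et al.* [9] proved this in a range of exponents. Havret [10] proved that the Taylor expansion stops at the predicted order, and extended the expansion to a class of larger matrices. The mechanism here is analogous. Those works expand a scalar quantity in one parameter at one point, whereas the present results concern a matrix-valued mean, all parameters jointly, and a dense singular set. That rational angles are special for the *second moment* is known from [2], [3]. I know of no earlier result on the smoothness of $M$ in the system parameters.

Section II gives the model and an example. Section III collects the tools. Section IV proves the equivalence between derivatives and moments, and Section V treats oscillating systems.

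*Notation.* The symbol $*$ denotes transposition, without conjugation. Matrix inequalities refer to the Löwner order, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,K$ may change from line to line. They never depend on the horizon $T$, the step $h$, or the arrival sequence. We write $x\asymp y$ for $cy\le x\le Ky$. For noninteger $\alpha$, $C^\alpha$ is the usual Hölder class.

## II. Motivating example

Consider the system
$$x(k+1)=Ax(k)+B\omega(k),\qquad y(k)=\sigma(k)Cx(k)+\nu(k),$$
where $x\in\mathbb R^n$ and $\omega,\nu$ are independent standard white Gaussian sequences. Packets arrive independently with a fixed probability $\gamma\in(0,1)$. The filter knows the gain $\sigma(k)$, which is $1$ if the packet arrives and $\varepsilon\in(-1,1)$ otherwise.

The case $\varepsilon=0$ is the model of [6]. The parameter $\varepsilon$ is implicit in [1], where a lost packet is defined as a measurement whose noise level, here $1/|\varepsilon|$, tends to infinity.

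The posterior covariance evolves by the maps
$$g_\sigma(X)=\big((AXA^*+BB^*)^{-1}+\sigma^2C^*C\big)^{-1}.$$
Let $P$ be the stationary covariance at time $0$, and let $e$ be the corresponding error. Given the arrivals, $e$ is centered Gaussian with covariance $P$. The *age* of time $-t$ is $t$. Up to a constant factor, the Fisher distance is $d(X,Y)=(\sum_i\log^2\lambda_i(X^{-1}Y))^{1/2}$, and the Riemannian mean is
$$M=\arg\min_X\ \mathbb E\,d^2(X,P).$$
In the scalar case, $\log M=\mathbb E\log P$.

**Proposition 1.** *Let $A=a>1$, $B=0$, $C=1$, and $\kappa=-\log(1-\gamma)/\log a$. As $\varepsilon\to0$,*
$$\log M(0)-\log M(\varepsilon)\asymp\begin{cases}|\varepsilon|^\kappa,&\kappa<2,\\ \varepsilon^2\log(1/|\varepsilon|),&\kappa=2,\\ \varepsilon^2,&\kappa>2.\end{cases}$$

*Proof.* Let $Y$ be the sum of $a^{-2t}$ over the ages of the received packets, and let $\bar Y=\sum_{t\ge0}a^{-2t}$. Then $P^{-1}=Y+\varepsilon^2(\bar Y-Y)$, so the difference equals $\mathbb E\log(1+\varepsilon^2(\bar Y/Y-1))$. If $\tau$ is the age of the latest packet, then $a^{2\tau}-1\le\bar Y/Y-1\le\bar Ya^{2\tau}$. The difference is therefore comparable to $\sum_{t\ge1}a^{-\kappa t}\log(1+\varepsilon^2a^{2t})$. Split this sum where $a^t=1/|\varepsilon|$. ∎

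Thus $M$ is differentiable at $\varepsilon=0$ only if $\gamma>1-a^{-1}$, and twice differentiable only if $\gamma>1-a^{-2}$. These are the two thresholds of [6].

The choice $B=0$ only served to make the example explicit. From now on, $z=(A,B,C,\varepsilon)$ is **admissible**: $A$ is nonsingular, $(A,B)$ is controllable, and $(A,C)$ is observable. This is an open condition.

## III. Means, moments and finite differences

### A. Finite-horizon approximation of the mean

We use the following standard facts [11], [12]. If $\mathbb E\,d^2(I,P)<\infty$, the function $X\mapsto\mathbb E\,d^2(X,P)$ is strongly geodesically convex. Its gradient is $-2\,\mathbb E\,\mathrm{Log}_XP$, and the Riemannian logarithm $\mathrm{Log}_X$ is 1-Lipschitz. The gradient vanishes only at $M$, where $\mathbb E\log(M^{-1/2}PM^{-1/2})=0$. Taking the trace gives $\log\det M=\mathbb E\log\det P$.

Let $P_T$ be the covariance at time $0$ of the filter started from $I$ at time $-T$. The next lemma is a locally uniform form of the contraction argument of [4], [6].

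**Lemma 1.** *Near any admissible system, uniformly in $z$, we have $cI\le P_T\le K^{T+1}I$. Moreover, $P_T\to P$ almost surely, $\mathbb E\,d^2(I,P)\le K$, and $\mathbb E\,d(P,P_T)\le Ke^{-cT}$.*

*Proof.* Each $g_\sigma$ is monotone and concave, being a minimum over gains of monotone affine maps, and $g_\sigma\ge g_1$. Controllability and observability give $cI\le g_1^n(X)\le KI$ for all $X\ge0$. Hence $cI\le P_T\le K^{\tau+1}I$, where $\tau$ is the time since the last run of $n$ arrivals, or $T$ if there is none. Since $\tau$ has a geometric tail, $\mathbb E\,d^2(I,P_T)\le K$.

Let $\Delta(X,X')$ be the least $\Delta\ge0$ with $X\le(1+\Delta)X'$ and $X'\le(1+\Delta)X$. Then $d\le\sqrt n\,\Delta$. A concave map $f$ satisfies $f((1+\Delta)X)\le(1+\Delta)f(X)-\Delta f(0)$. So no $g_\sigma$ increases $\Delta$, while $g_1^n$ multiplies it by at most $1-c$ and leaves it bounded by $K$.

Among the last $\lfloor T/n\rfloor$ disjoint blocks of length $n$, let $J$ be the number received in full. If $J\ge1$, then $d(P_T,P_{T'})\le K(1-c)^J$ for all $T'\ge T$, whatever the initial conditions. This gives convergence to the stationary variable. Since $J$ is binomial, the last estimate follows, using Cauchy–Schwarz on $\{J=0\}$. ∎

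In particular,
$$|\log\det M-\mathbb E\log\det P_T|\le Ke^{-cT}.\tag{1}$$

### B. Moments of the error

Second-moment criteria based on the kernel of the random observability matrix appear in [13]. We need a version for all moments that is stable under perturbation.

**Lemma 2.** *For each admissible $z_0=(A,B,C,0)$ there is $\kappa\in(0,\infty]$ with these properties.*

1. *For $p>0$, $\mathbb E\|e\|^p<\infty$ if and only if $p<\kappa$.*
2. *If $0<p<\kappa$, then $\sup_T\mathbb E\|P_T\|^{p/2}$ is bounded on a neighborhood of $z_0$.*
3. *If $\kappa<\infty$, then at $z_0$ we have $\Pr(\|P_T\|\ge x^2)\ge cx^{-\kappa}-Ke^{-cT}$ for $x\ge1$.*

*Proof.* Note that $\mathbb E\|e\|^p\asymp\mathbb E\|P\|^{p/2}$. Let $V_T$ be the intersection of the spaces $\ker CA^{-t}$ over the ages $t<T$ of received packets. Define
$$\psi_T=\sup_{0\ne x\in V_T}\frac{\|x\|}{\|A^{-T}x\|},\qquad\Psi=\sup_{T\ge0}\psi_T,$$
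with $\psi_T=0$ if $V_T=\{0\}$. Then $\psi_0=1$ and $\psi_1\le\|A\|$. Also $\psi_{T+S}\le\psi_T\psi'_S$, where the prime means that the arrivals are read from age $T$ onward. After $n$ consecutive arrivals $\psi_T$ vanishes, so $\Pr(\psi_T>0)\le Ke^{-cT}$.

For a lower bound at $z_0$, replace the covariance at time $-T$ by $cI$ and remove the subsequent process noise. This decreases the final covariance. The resulting information form equals $c^{-1}\|A^{-T}x\|^2$ on $V_T$. Thus $\|P_{T'}\|\ge c\psi_T^2$ for $T'\ge T$. Consequently
$$\|P\|\ge c\Psi^2,\qquad\text{and}\qquad\|P_T\|\ge c\Psi^2\ \text{ on }\{\psi_T=0\}.\tag{2}$$

For an upper bound, fix $T$. Let $O$ map $x(-T)$ to the conditional mean of the stacked measurements $y$ in the window. At $z_0$, the matrix $L=A^TO^+$, with $O^+$ the pseudoinverse, satisfies $\|A^T-LO\|=\psi_T$. For nearby $z$, keep this $L$ and use the estimator $A^T\hat x(-T)+L(y-O\hat x(-T))$. There are finitely many arrival patterns in the window. By optimality of the filter, for every $\eta>0$ there is a neighborhood of $z_0$ on which
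$$\|P_{T+S}\|^{1/2}\le(\psi_T+\eta)\|P'_S\|^{1/2}+K\quad\text{for all }S.\tag{3}$$
Here $P'_S$ is a copy of $P_S$ independent of $\psi_T$.

If $\mathbb E\|P\|^{p/2}<\infty$, then $\mathbb E\Psi^p<\infty$ by (2). By dominated convergence, $\mathbb E\psi_T^p<1$ for some $T$. This in turn gives the bound in item 2: take $\eta$ small in (3) and use $(x+K)^p\le(1+\eta)x^p+K'$. That bound implies $\mathbb E\|P\|^{p/2}<\infty$ by Fatou's lemma, so all these conditions are equivalent. The condition $\mathbb E\psi_T^p<1$ is open in $p$, and holds for $T=n$ and small $p$. This proves items 1 and 2.

For item 3, let $G(x)=\Pr(\Psi>x)$ and $b=\max(2,\|A\|)$. At the first $T$ with $\psi_T>x\ge1$, we have $\psi_T\le bx$. Stopping there gives $G(bxx')\le G(x)G(x')$ for $x,x'\ge1$, and hence $G((bx)^j/b)\le G(x)^j$. If $G(x)<(bx)^{-\kappa}$ for some $x\ge1$, then $\Psi$ would have a finite moment of order greater than $\kappa$, which is impossible. Thus $G(x)\ge(bx)^{-\kappa}$, and (2) completes the proof. ∎

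### C. Finite differences

For an integer $m\ge1$ and a function $f$ of one variable $\delta$, let
$$D_hf=\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}f(jh).$$
This operator annihilates polynomials of degree less than $2m$. We use four properties.

**(D1)** If $f$ is a polynomial plus $o(|\delta|^\kappa)$, and $2m>\kappa$, then $D_hf=o(h^\kappa)$.

**(D2)** If $f$ is holomorphic on $|\delta|\le r$, and $|f|\le H$ both there and at the points $jh$, then $|D_hf|\le KH\min(1,(h/r)^{2m})$. This follows from Cauchy's estimates.

**(D3)** We have $D_h\log(r^2+\delta^2)=-\chi(h/r)$, where $\chi$ is increasing and
$$c\min(1,x^{2m})\le\chi(x)\le Kx^{2m}.$$
Indeed, $\log(1+\delta^2/r^2)=2\int_0^\infty(1-\cos\delta\xi)e^{-r\xi}\,d\xi/\xi$, which gives
$$\chi(x)=2\int_0^\infty(2-2\cos\xi)^me^{-\xi/x}\,\frac{d\xi}{\xi}.$$

**(D4)** Let $F$ be continuous on an open subset of a Euclidean space, and let $0<\alpha<p<2m$. Suppose that $D_h[\delta\mapsto F(x+\delta v)]=O(h^p)$, uniformly in unit vectors $v$ and locally uniformly in $x$. Then $F$ is locally $C^\alpha$. This is the characterization of Hölder–Zygmund spaces by differences [14].

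Below, $h\to0$, we fix $2m$ larger than the exponent under discussion, and we take
$$T=\lceil K_0\log(1/h)\rceil.$$
The constant $K_0$ is so large that every error of size $Te^{-cT}$ is $O(h^{2m})$.

## IV. Smoothness of the Riemannian mean

**Proposition 2.** *Let $z_0=(A,B,C,0)$ be admissible, and let $\kappa=\sup\{p:\mathbb E\|e\|^p<\infty\}$ at $z_0$.*

1. *For every $0<\alpha<\kappa$, the map $(A,B,C,\varepsilon)\mapsto M$ is $C^\alpha$ on a neighborhood of $z_0$.*
2. *If $\kappa<\infty$, the function $\varepsilon\mapsto\det M(A,B,C,\varepsilon)$ is not a polynomial plus $o(|\varepsilon|^\kappa)$ at $\varepsilon=0$.*

*Consequently, for each integer $k\ge1$, $M$ is $k$ times differentiable at $z_0$ if and only if $\mathbb E\|e\|^k<\infty$.*

The last assertion follows from the two items, Lemma 2 and Taylor's theorem. We prove the items in turn.

### A. Moments give derivatives

The idea is that, for a fixed arrival sequence, the filter is analytic in $z$ on a ball whose radius is roughly the reciprocal of the largest recent standard deviation.

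*Proof of item 1.* Choose $\alpha<p'<p<\kappa$. For $X$ near $M(z_0)$ and $z$ near $z_0$, set
$$F(X,z)=\mathbb E\,\nabla_Xd^2(X,P(z)),$$
where the gradient is Euclidean. Define $F_T$ in the same way with $P_T$. Lemma 1 and the Lipschitz property of $\mathrm{Log}_X$ give $\|F-F_T\|\le Ke^{-cT}$. In particular, $F$ is continuous.

Fix a real $z$. Let $R^2$ be the largest norm of the covariances met from time $-T$ to time $0$, so that $1\le R\le K^T$. Lemma 2 gives $\mathbb ER^p\le KT$.

Run the recursion also at a complex parameter $\tilde z$, with $\|\tilde z-z\|=\varrho$. Measure the deviation of a complex symmetric $\tilde X$ from a positive definite $X$ by the relative error
$$\eta=\|X^{-1/2}\tilde XX^{-1/2}-I\|.$$
While $\eta$ and $\varrho R$ are small, the operations in one step act as follows.

- *Prediction.* The matrix $S=AXA^*+BB^*$ satisfies $S\ge cI$ and $\|S^{-1/2}AX^{1/2}\|\le1$. Perturbing $A$ changes $S^{-1/2}AX^{1/2}$ by $O(\varrho R)$. The new relative error is at most $\eta+K\varrho R$.
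- *Inversion.* The new relative error is at most $\eta/(1-\eta)$.
- *Update.* The matrix $Y=S^{-1}+\sigma^2C^*C$ satisfies $Y\ge S^{-1}$, $\|\sigma CY^{-1/2}\|\le1$ and $\|Y^{-1/2}\|\le R$. The new relative error is at most $\eta+K\varrho R$.

A full step therefore gives $\eta_{t+1}\le\eta_t+K(\eta_t^2+\varrho R)$, with $\eta_0=0$. If $\varrho\le c/(RT^2)$ for a small $c$, induction gives $\eta_t\le2Kt\varrho R\le1/10$ for $t\le T$. Hence $P_T(\tilde z)$ is holomorphic on this ball.

Let $\tilde X$ also have relative error at most $1/10$. Every eigenvalue of $\tilde X^{-1}P_T(\tilde z)$ has the form $\bar v^*P_T(\tilde z)v/\bar v^*\tilde Xv$. It therefore lies in the right half-plane, and its logarithm is $O(T)$. So $\operatorname{Tr}\log^2(\tilde X^{-1}P_T(\tilde z))$ is a holomorphic extension of $d^2$, bounded by $KT^2$.

By Cauchy's estimates, the same bound holds for its $X$-gradient, on a smaller $X$-ball. At all nearby real parameters, that gradient is $O(T)$ by Lemma 1. Applying (D2) along any unit direction in $(X,z)$ gives
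$$\|D_hF_T\|\le KT^2\,\mathbb E\min\big(1,(hRT^2)^{2m}\big)\le KT^{2p+2}h^p\,\mathbb ER^p\le Kh^{p'}.$$
The same bound holds for $F$, so $F$ is $C^\alpha$ by (D4).

Strong convexity gives $d(X,M(z))\le K\|F(X,z)\|$. It follows that $M$ is continuous, and that it is $C^\alpha$ when $\alpha<1$. When $\alpha\ge1$, note that $\partial_XF$ at a zero of $F$ is the Riemannian Hessian, which is positive definite. The implicit function theorem then shows that $M$ is $C^\alpha$. ∎

### B. Derivatives give moments

*Proof of item 2.* Fix the arrivals. Let $y^\circ$ be the vector obtained by stacking $Cx(-t)$ over the ages $t<T$ of the lost packets. Define
$$\Sigma=\operatorname{Cov}(y^\circ\mid\text{received data}),\qquad\Sigma'=\operatorname{Cov}(y^\circ\mid\text{received data},\,x(0)).$$
These matrices do not depend on $\varepsilon$. Since $\Sigma'\le\Sigma$, their decreasingly ordered eigenvalues satisfy $\lambda_i'\le\lambda_i$. If no packet is lost, put $\lambda_1=\lambda_1'=0$.

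The lost packets supply $\varepsilon y^\circ$ plus white noise. Consider the joint covariance of this vector and $x(0)$, given the received data. Factoring its determinant in the two possible orders gives
$$\det P_T(\varepsilon)\,\det(I+\varepsilon^2\Sigma)=\det P_T(0)\,\det(I+\varepsilon^2\Sigma').$$
Apply $D_h$ in the variable $\varepsilon$. By (D3),
$$D_h\log\det P_T=\sum_i\Big[\chi(h\sqrt{\lambda_i})-\chi(h\sqrt{\lambda_i'})\Big]\ge\chi(h\sqrt{\lambda_1})-\chi(h\sqrt{\lambda_1'}).\tag{4}$$

First, $\lambda_1'\le KT^{2n}$. To see this, split the state along the invariant subspaces for eigenvalues of modulus $<1$ and $\ge1$. The first component has bounded variance. On the second subspace, $\|A^{-j}\|\le Kj^{n-1}$ for $j\ge1$. Running the dynamics backward from $x(0)$ therefore determines this component, at each age $t<T$, up to an error of variance at most $KT^{2n-1}$. Summing over $t$ bounds $\operatorname{Tr}\Sigma'$.

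Second, $\|P_T\|\le K(1+\lambda_1)$ at $\varepsilon=0$. By observability, $x(0)$ is a fixed linear function of $Cx(0),\dots,Cx(1-n)$ and of the intervening process noise. Given the received data, the noise terms and the received outputs have covariance at most $I$. The lost outputs have covariance at most $\lambda_1I$.

Now take expectations in (4), and use (1) and item 3 of Lemma 2:
$$D_h\log\det M\ge c\Pr(\|P_T\|\ge Kh^{-2})-K(hT^n)^{2m}\ge ch^\kappa$$
for small $h$. By (D1), $\log\det M$ has no expansion with remainder $o(|\varepsilon|^\kappa)$. Hence neither does $\det M$. ∎

## V. Dense singularities for oscillating systems

One might attribute the singularity to the parameter $\varepsilon$. This section fixes $\varepsilon=0$ and varies only the dynamics.

Consider an admissible single-output system with a simple pair of eigenvalues $ae^{\pm i\theta}$, where $a>1$ and $0<\theta<\pi$, and all other eigenvalues inside the unit circle. Such systems form an open set for each $n\ge2$. In suitable coordinates,
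$$A=\begin{pmatrix}A_u&0\\0&A_s\end{pmatrix},\qquad A_u=a\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad C=(1,\ 0,\ C_s).$$
Keep $a,A_s,B,C$ fixed. The system is then admissible for every $\theta\in(0,\pi)$. Put $\kappa_\infty=-\log(1-\gamma)/\log a$.

**Proposition 3.** *For this family, the exponent of Lemma 2 is $\kappa(\theta)=\kappa_\infty$ if $\theta/\pi$ is irrational, and $\kappa(\theta)=(1-1/N)\kappa_\infty$ if $\theta/\pi$ has reduced denominator $N$. At every rational multiple $\theta_0$ of $\pi$, the function $\delta\mapsto\det M(\theta_0+\delta)$ is not a polynomial plus $o(|\delta|^{\kappa(\theta_0)})$.*

*Consequently, for each integer $k\ge1$:*

1. *If $\gamma>1-a^{-k}$, then $\theta\mapsto M$ is $C^k$ outside the finite set $\{\theta:\kappa(\theta)\le k\}$. It is not $k$ times differentiable at any point of that set.*
2. *If $\gamma\le1-a^{-k}$, then $\theta\mapsto M$ is not $k$ times differentiable at any rational multiple of $\pi$.*

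The formula for $\kappa(\theta)$ agrees with the second-moment threshold of [2], whose least-squares representation is adapted in Step 1.

*Proof.* The two numbered items follow from the first part and Proposition 2. To prove the first part, we may assume that the window contains an arrival. The complementary event contributes only $O(Te^{-cT})$ to $\mathbb E\log\det P_T$.

*Step 1: a least-squares representation.* Write $x=(x_u,x_s)$. Running the unstable dynamics backward gives
$$x_u(-t)=A_u^{-t}x_u(0)-\sum_{i=1}^tA_u^{-(t-i+1)}B_u\,\omega(-i).$$
The Gaussian prior on $x_u(-T)$ is equivalent to a flat prior together with a fictitious measurement of $x_u(-T)$ in unit noise. The data thus take the form $Ox_u(0)+\zeta$, with a flat prior on $x_u(0)$. The matrix $O$ has one row $(1,0)A_u^{-t_j}$ for each arrival age $t_1<t_2<\cdots$. It also has two final rows of age $T$, which form $A_u^{-T}$.

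The noise $\zeta$ collects the measurement noise, the backward sums above, and the stable component. Its covariance $\Gamma$ satisfies $\Gamma\ge I$ and $|\Gamma_{ij}|\le Ke^{-c|t_i-t_j|}$. The entrywise bound persists for complex $\theta$ in a fixed strip. With $W=\Gamma^{-1}$,
$$\operatorname{Cov}(x_u(0)\mid\text{data})=(O^*WO)^{-1},\qquad\det P_T=\frac{\det Z}{\det(O^*WO)},$$
where $Z=\operatorname{Cov}(x_s(0)\mid\zeta)$. We have $cI\le Z\le KI$, since $Z$ is a Schur complement of $P_T$ and $x_s$ has bounded variance. The Gaussian conditioning formula shows that $Z$, like $W$, is holomorphic and bounded on a fixed disc around any real $\theta_0$.

Put $s_j=t_j-t_1$. The columns $u,v$ of $OA_u^{t_1}$ have entries
$$u_j=a^{-s_j}\cos(s_j\theta+\phi_j),\qquad v_j=a^{-s_j}\sin(s_j\theta+\phi_j),$$
where $\phi_j=\pi/2$ in the last row and $\phi_j=0$ elsewhere. Define
$$\widetilde W=W-\frac{Wuu^*W}{u^*Wu},\qquad q=v^*\widetilde Wv.$$
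Then $\det(O^*WO)=a^{-4t_1}(u^*Wu)\,q$.

For real $\theta$, the vector $u$ has first entry $1$ and $\|u\|\asymp1$. Hence $f^*\widetilde Wf=\min_\lambda(f-\lambda u)^*W(f-\lambda u)\asymp\|f\|^2$ for every real $f$ with first entry zero. This applies to $v$ and its derivative. On a fixed disc around $\theta_0$, the matrix $\widetilde W$ and the function $\log(\det Z/u^*Wu)$ are holomorphic and bounded. With $\delta=\theta-\theta_0$, (D2) gives
$$D_h\log\det P_T=-D_h\log q+O(h^{2m}).\tag{5}$$

We also need off-diagonal decay, obtained by the Combes–Thomas argument [15]. Conjugating $\Gamma$ by $\operatorname{diag}(e^{\beta t_j})$ changes it by $O(|\beta|)$ in norm, so the inverse stays bounded for small $|\beta|$. Thus $|W_{ij}|\le Ke^{-c|s_i-s_j|}$. It follows that $|(Wu)_i|\le Ke^{-cs_i}$, and so
$$|\widetilde W_{ij}|\le Ke^{-c|s_i-s_j|}.\tag{6}$$

*Step 2: the exponent.* Step 1 gives $\|P_T\|\asymp a^{2t_1}/\|v\|^2$. Letting $T\to\infty$,
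$$\|P\|^{1/2}\asymp a^{t_1}\Big(\sum_ja^{-2s_j}\sin^2(s_j\theta)\Big)^{-1/2}.$$
The two factors are independent. The first has a finite $p$-th moment exactly when $p<\kappa_\infty$.

Suppose $\theta/\pi$ has denominator $N$. The second factor is then comparable to $a^{\bar s}$, where $\bar s$ is the first lag $s_j$ not divisible by $N$. Since $\Pr(\bar s>L)=(1-\gamma)^{L-\lfloor L/N\rfloor}$, we get $\kappa=(1-1/N)\kappa_\infty$.

Suppose $\theta/\pi$ is irrational. By equidistribution, the set $\{s:|\sin s\theta|\ge c\}$ has density arbitrarily close to one for small $c$. Using the first lag in this set shows that the second factor has all moments below $\kappa_\infty$.

*Step 3: the sign of the difference.* Fix $\theta_0/\pi$ with denominator $N$, and return to finite $T$. Put $v^0=v(\theta_0)$ and $v^1=v'(\theta_0)$. Let $s=s_2$, and let $\bar s$ be the smallest lag at which $v^0$ has a nonzero entry. Such a lag exists because of the two final rows. The sines take finitely many values, so $\|v^0\|\asymp a^{-\bar s}$. For complex $|\delta|\le1/T$,
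$$\|v-v^0\|\le K|\delta|\,sa^{-s},\qquad\|v-v^0-\delta v^1\|\le KT|\delta|^2sa^{-s}.\tag{7}$$
Set $\rho=a^{s-\bar s}/s$, and fix a small constant $\eta>0$.

If $\rho>\eta/T$, then (7) shows that $q/q(\theta_0)$ is within $1/2$ of $1$ on a disc of radius $c/T$. By (D2),
$$|D_h\log q|\le K(hT)^{2m}.\tag{8}$$

Suppose instead that $\rho\le\eta/T$. Then $a^{s-\bar s}\le\eta$. In particular $\bar s>s$, so the sine at lag $s$ vanishes and $\|v^1\|\asymp sa^{-s}$. The vector $v^0$ is supported on lags at least $\bar s$, while $v^1$ decays geometrically from lag $s$. By (6), at $\theta_0$,
$$|v^{0*}\widetilde Wv^1|\le Ke^{-c(\bar s-s)}\|v^0\|\|v^1\|\le K\eta^c\|v^0\|\|v^1\|.$$
Let $q_1=v^{1*}\widetilde Wv^1$ and $r^2=v^{0*}\widetilde Wv^0/q_1$, both evaluated at $\theta_0$. Then $r\asymp\rho$. The last estimate and (7) give
$$q/q_1=r^2+\delta^2+O\big(\eta^c(r+|\delta|)^2\big)$$
for complex $|\delta|\le\max(r,\eta/T)$, with constants independent of $\eta$.

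Thus $\log\big(q/(q_1(r^2+\delta^2))\big)$ is holomorphic and $O(\eta^c)$ on $|\delta|\le r/2$. It is also $O(\eta^c)$ at the real points $jh$, since $mh\le\eta/T$ for small $h$. By (D2) and (D3), if $\eta$ was chosen small enough,
$$-D_h\log q\ge\chi(h/r)-K\eta^c\min\big(1,(h/r)^{2m}\big)\ge c\min\big(1,(h/\rho)^{2m}\big).\tag{9}$$

*Step 4: averaging.* Equations (1), (5), (8) and (9) yield
$$D_h\log\det M\ge c\Pr(\rho\le h)-K(hT)^{2m}.$$
Let $L=N+\lceil\log(1/h)/\log a\rceil$, which is less than $T$ if $K_0$ is large. Suppose that packets arrive at ages $0$ and $N$, and at no age up to $L$ that is not divisible by $N$. Then $s=N$ and $\bar s>L$, so $\rho\le h$. This event has probability
$$\gamma^2(1-\gamma)^{L-\lfloor L/N\rfloor}\ge ch^{\kappa(\theta_0)}.$$
Therefore $D_h\log\det M\ge ch^{\kappa(\theta_0)}$ for small $h$, and (D1) completes the proof. ∎

## VI. Conclusions

> I turn away with fright and horror from this lamentable plague of functions which have no derivatives.
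>
> — Charles Hermite, letter to Stieltjes, 1893

The Riemannian mean exists at every positive arrival probability, as shown in [6], but the critical probabilities remain visible in it. For admissible systems, and with the noise level of lost packets among the parameters, the threshold for the $k$-th moment is exactly the threshold for the $k$-th derivative (Proposition 2). Sinopoli's threshold thus has a meaning that does not depend on averaging in any particular coordinates.

For a single-output system with one unstable oscillation and otherwise stable modes, the effect appears within the original model (Proposition 3). When $\gamma\le1-1/a$, the mean is not differentiable throughout any interval of frequencies, which matters if one intends to optimize it by gradient methods.

Two questions are left open. The first is the precise shape of the singular term, of which only the order is found here. The second is the singular set, at $\varepsilon=0$, for systems with further unstable modes. For those systems Proposition 2 gives only a lower bound on the smoothness in $(A,B,C)$.
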